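\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ul}[1]{\underline{#1}}

\title{A Short Proof that Quantized Q-Learning is Near Optimal\\
for Discounted and Ergodic Control of Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
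\maketitle

\begin{abstract}
Bayraktar, Kara, Pradhan and Y\"uksel showed that Q-learning, run on a sampled
and quantized controlled diffusion in $\Rd$, converges to a policy that is near
optimal among all admissible controls, for both the discounted and the ergodic
cost. We give a short, self-contained proof under the same assumptions. The
discounted case follows from Gronwall's lemma and a contraction argument. The
ergodic case follows from one change of measure, which shows that all the
relevant policies mix at a common rate. No Hamilton--Jacobi--Bellman equation,
elliptic estimate, heat kernel bound or compactness of policies is used. The
proof also gives explicit error bounds for both criteria and verifies the
ergodicity needed during exploration.
\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the main result of \citet{BKPY},
referred to below as BKPY. The result concerns the controlled diffusion
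\begin{equation}\label{sde}
dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\Rd .
\end{equation}
A learner who does not know the model observes, every $h$ units of time, the
running cost and the cell of a finite partition that contains the state. It
holds its action between observations and runs Q-learning on the cells. The
assertion is that the iterates converge, and that the resulting policy is near
optimal for \eqref{sde} when the discretization is fine. For the ergodic cost,
the discount rate must also be small.

The proof in BKPY, the only one we know of, draws on several theories. Time
discretization comes from \citet{PY}, who use weak convergence of relaxed
controls and near optimality of Lipschitz policies. Space discretization and
convergence of the algorithm come from \citet{SLY} and \citet{KSY}. The ergodic
case uses the ergodic HJB equation, $W^{2,p}$ estimates uniform in the discount
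rate, compactness of the stationary Markov policies \citep{ABG}, and continuity
of the ergodic cost on that compact set. The earlier work of \citet{BK} treats
the discounted cost on a compact state space.

Our main observation is that an ergodic optimal policy never has to be found.
Suppose that, over some class of policies, $\alpha$ times the $\alpha$-discounted
cost is uniformly within $O(\alpha)$ of the ergodic cost. Then the two infima
over that class are also within $O(\alpha)$. The discounted result says that
sampled policies already achieve the infimum over all admissible controls, and
the Abelian inequality carries this over to the ergodic cost. So the only extra
input needed is a uniform mixing bound.

The individual techniques have precedents. Lemma~\ref{lem:sample} is a
randomized form of the classical chattering argument; see \citet{CL} and
\citet{JOZ} for related estimates for feedback policies. Rates for piecewise
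constant controls were obtained by other methods in \citet{Krylov} and
\citet{JPR}. Lemma~\ref{lem:agg} is the usual contraction bound for state
aggregation \citep{TVR,KSY}, with a weight added for the unbounded cell.
Lemma~\ref{lem:girsanov} is a localized variant of the coupling by change of
measure of \citet{Wang}. Lemma~\ref{lem:harris} follows the proof of Harris'
theorem by \citet{HM}, whose result \citet{AP} apply to relative value iteration
for uniformly elliptic controlled diffusions. Estimate \eqref{laurent}
corresponds to the leading term of the Laurent expansion used for stationary
Markov policies by \citet{JH}. Lemma~\ref{lem:q} is a case of Theorem~2.1 of
\citet{KY}, and its proof shortens their averaging argument.

We prove all of these lemmas here. We take for granted only textbook
probability, chiefly well-posedness of \eqref{sde}, It\^o's formula, Doob's
inequality, Girsanov's theorem with a bounded drift, and the strong law for
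bounded martingale differences. Besides being shorter, the argument adds the
following.
\begin{itemize}
\item The discounted bound is explicit in every discretization parameter, and
needs neither nondegeneracy nor stability.
\item The passage to the ergodic cost has rate $O(\alpha)$. It covers the
stationary Markov policies treated in Theorem~9 of BKPY, and also the sampled
policies that the algorithm returns.
\item Ergodicity of the exploration process is derived from the assumptions on
the diffusion.
\end{itemize}

\subsection{Problem Setup, Policies, and Cost Criteria}

The action set $\Act$ is a compact subset of a Euclidean space, and $W$ is a
$d$-dimensional Brownian motion. An \emph{admissible control} is a process $U$
with values in the probability measures on $\Act$, progressively measurable for
a filtration in which $W$ is a Brownian motion. For $f=b$ and for the running
cost $f=c$, we write $f(x,m)=\int f(x,\zeta)\,m(d\zeta)$. Let
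$\cL_\zeta f=\frac12\operatorname{Tr}(\sigma\sigma^{\mathsf T}\nabla^2f)
+b(\cdot,\zeta)\cdot\nabla f$. The assumptions are those of BKPY, written with
a single constant $K\ge1$.
\begin{itemize}
\item[(A1)] $b:\Rd\times\Act\to\Rd$ and $\sigma:\Rd\to\mathbb R^{d\times d}$ are
bounded by $K$ and $K$-Lipschitz.
\item[(A2)] $\sigma(x)$ is invertible for every $x$. Equivalently,
$\sigma\sigma^{\mathsf T}$ is uniformly positive definite on each ball.
\item[(A3)] $c:\Rd\times\Act\to[0,K]$ is $K$-Lipschitz.
\item[(A4)] There are $C_0,C_1>0$ and a $C^2$ function $\cV\ge1$ with compact
sublevel sets such that $\cL_\zeta\cV\le C_0-C_1\cV$ for all $\zeta\in\Act$.
\end{itemize}
The Lyapunov condition of BKPY implies this form of (A4) after a constant is
added to $\cV$ and $C_0$ is enlarged.

Put $I_t(x,U)=\E_x^U\int_0^tc(X_s,U_s)\,ds$. The discounted cost with rate
$\alpha>0$ is
\begin{equation}\label{abel}
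\cJ_\alpha(x,U)=\E_x^U\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,dt
=\alpha\int_0^\infty e^{-\alpha t}I_t(x,U)\,dt ,
\end{equation}
and the ergodic cost is $\cE_x(U)=\limsup_{t\to\infty}I_t(x,U)/t$. The optimal
values over all admissible controls are
$\cJ_\alpha^*(x)=\inf_U\cJ_\alpha(x,U)$ and $\cE^*=\inf_x\inf_U\cE_x(U)$.

A \emph{sampled policy} with step $h\in(0,1]$ draws an action $\zeta_k$ from a
fixed Borel kernel $p(\cdot\,|X_{kh})$ and holds it on $[kh,(k+1)h)$. The bound
$h\le1$ is only a choice of time unit. A \emph{stationary Markov policy} sets
$U_t=v(X_t)$ with $v$ Borel. Under (A1)--(A2), equation \eqref{sde} then has a
unique strong solution, which is Markov \citep[Theorem~2.2.12]{ABG}; this fact
is used only to make sense of such policies. We write $\cS$ for the set of all
policies of these two kinds, over all steps $h$.

\subsection{Main Results and the Learning Algorithm}

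Choose a step $h\in(0,1]$, a nonempty compact set $\Act_h\subset\Act$, and a
Borel partition $B_1,\dots,B_M$ of $\Rd$. Let $r,\Delta,R\ge0$ be such that
\begin{itemize}
\item every action in $\Act$ is within distance $r$ of $\Act_h$;
\item every cell that meets $\{|x|<R\}$ has diameter at most $\Delta$.
\end{itemize}
Let $\cT_h(\cdot\,|x,\zeta)$ be the law of $X_h$ under the constant action
$\zeta$. Given arbitrary probability measures $\pi_{i,\zeta}$ on $B_i$, called
weights, the \emph{finite model} is the Markov decision process (MDP) with
actions $\Act_h$, discount factor $\beta=e^{-\alpha h}$, and costs and
transitions
\[
C_h(i,\zeta)=\int h\,c(x,\zeta)\,\pi_{i,\zeta}(dx),\qquad
P_h(j|i,\zeta)=\int\cT_h(B_j|x,\zeta)\,\pi_{i,\zeta}(dx).
\]
Let $Q^*$ be its optimal Q-function. Its optimal policies are the maps $\gamma$
with $\gamma(i)\in\arg\min Q^*(i,\cdot)$. We regard functions of $i$ as
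functions on $\Rd$ that are constant on cells. In this way $\gamma$ is a sampled
policy for the diffusion.

\begin{algorithm}[ht]
\caption{Quantized Q-learning (Algorithm 1 of BKPY, with the learning rates of
Kara et al.)}\label{alg}
\begin{algorithmic}[1]
\STATE Take $\Act_h$ finite and any initial table $Q_0$. Explore with an
admissible control that holds an action $\zeta_k\in\Act_h$ on each interval
$[kh,(k+1)h)$.
\STATE If step $k$ is the $n$th visit of $(X_{kh},\zeta_k)$ to
$B_i\times\{\zeta\}$, update only the entry $(i,\zeta)$:
\[
Q_{k+1}(i,\zeta)=\frac n{n+1}\,Q_k(i,\zeta)+\frac1{n+1}
\Big(h\,c(X_{kh},\zeta)+\beta\min_{\zeta'}Q_k(X_{(k+1)h},\zeta')\Big).
\]
\STATE Return a sampled policy $\gamma$ that minimizes $\lim_kQ_k(i,\cdot)$ in
each cell.
\end{algorithmic}
\end{algorithm}

The standard hypothesis on exploration \citep[Assumption~3.1]{KY} is the
following.
\begin{itemize}
\item[(E)] There is a probability measure $\pi$ on $\Rd\times\Act_h$, with
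$\pi(B_i\times\{\zeta\})>0$ for all $i,\zeta$, such that
$\frac1n\sum_{k<n}g(X_{kh},\zeta_k)\to\int g\,d\pi$ almost surely for each
bounded Borel $g$.
\end{itemize}

\begin{theorem}\label{main}
Assume (A1) and (A3). For $\alpha>0$ put $\theta=\min\{1,\alpha/(6K^2)\}$ and
\[
\err(x)=(\sqrt h+r)^\theta+\frac{\Delta^\theta}{h^2}
+\frac{e^{\theta(|x|-R)}}{h}.
\]
\begin{itemize}
\item[(i)] \emph{[Discounted cost]} There is $C_\alpha$, depending only on
$\alpha$ and $K$, such that every optimal policy $\gamma$ of every finite model
satisfies
\[
\cJ_\alpha(x,\gamma)-\cJ^*_\alpha(x)\le C_\alpha\err(x),\qquad x\in\Rd .
\]
\item[(ii)] \emph{[Ergodic cost]} Under (A2) and (A4), there is $C_*$ such that
for all $\alpha>0$, $v\in\cS$ and $x,y\in\Rd$,
\[
\cE_y(v)-\cE^*\le\alpha\big(\cJ_\alpha(x,v)-\cJ_\alpha^*(x)\big)
+C_*\alpha\cV(x).
\]
\item[(iii)] \emph{[Learning]} Under (E), the iterates of Algorithm~\ref{alg}
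converge almost surely to $Q^*$ for the finite model whose weights are $\pi$
conditioned on the sets $B_i\times\{\zeta\}$. Hence the learned policy $\gamma$
satisfies (i), and under (A2) and (A4) also
\[
\sup_y\cE_y(\gamma)-\cE^*\le\alpha C_\alpha\err(0)+C_*\alpha\cV(0).
\]
\item[(iv)] \emph{[Exploration]} Under (A2) and (A4), condition (E) holds if
every cell has nonempty interior and one explores with a sampled policy that has
$p(\zeta|x)>0$ for all $x\in\Rd$ and $\zeta\in\Act_h$.
\end{itemize}
\end{theorem}

Thus the discounted loss is at most $\epsilon$ once $h$ and $r$ are small, and
then $\Delta$ is small and $R$ is large. For the ergodic loss, first fix any
$\alpha\le\epsilon/(2C_*\cV(0))$.

\begin{remark}[Relation to the statements in BKPY]\label{rem}
Their Theorem~7 is part (i) with $\Act_h=\Act$ and weights independent of
$\zeta$, along partitions whose small cells exhaust $\Rd$, so that $\Delta\to0$
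and $R\to\infty$ as $M\to\infty$. Their Theorems~8 and~9 are part (ii) for
stationary Markov $v$, with $\cJ_\alpha-\cJ^*_\alpha$ equal to $0$ or at most
$\epsilon$. The conclusions of their Section~4 are part (iii). Three points of
interpretation should be recorded.
\begin{itemize}
\item[(a)] In their Theorem~7 the threshold for $M$ must depend on $h$, as it
does in their proof. With a threshold independent of $h$ the statement is false
(Example~\ref{ex:order}).
\item[(b)] Their Theorem~9 lists only (A1)--(A3), but its proof uses (A4).
Without (A4) the statement is false (Example~\ref{ex:stable}).
\item[(c)] Their auxiliary rate in $M$ assumes (A4) with $\cV=|x|^m$. This is
incompatible with (A1), which forces $|\cL_\zeta|x|^m|=O(|x|^{m-1})$ at
infinity. Part (i) supplies a rate in its place. For a cubic grid with
$R=\log M$ and fixed $h$, the last two terms of $\err(x)$ are
$O((M^{-1/d}\log M)^\theta)$.
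\end{itemize}
\end{remark}

\paragraph{Notation.}
Matrices carry the Frobenius norm, and $\|\cdot\|_2$ is the $L^2(\PP)$ norm. We
write $\cT_\zeta f(x)=\int f(y)\,\cT_h(dy|x,\zeta)$ and
$\ul g(x)=\inf_{\zeta\in\Act_h}g(x,\zeta)$. We set $\kappa=3K^2$, so that
$\theta\kappa\le\alpha/2$. The constant $C$ may change from line to line. Up to
the end of Section~\ref{sec:disc} it depends only on $\alpha$ and $K$, and only
(A1) and (A3) are assumed.

\section{Planning I: Discretizing Time}\label{sec:time}

The Bellman operator of the sampled diffusion is
\[
Fg(x,\zeta)=h\,c(x,\zeta)+\beta\,\cT_\zeta\ul g(x).
\]
It is a $\beta$-contraction on the bounded continuous functions on
$\Rd\times\Act_h$. Its fixed point $q$ satisfies
$0\le q\le H:=Kh/(1-\beta)\le C$. We will use the bound
$\|X_t-X_s\|_2\le2K\sqrt h$, valid for $|t-s|\le h$ under any control.

\begin{lemma}\label{lem:verify}
If an admissible control $U$ holds an action $\zeta_k\in\Act_h$ on each
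$[kh,(k+1)h)$, then
\[
\Big|\cJ_\alpha(x,U)-\ul q(x)
-\E\sum_{k\ge0}\beta^k\big(q(X_{kh},\zeta_k)-\ul q(X_{kh})\big)\Big|
\le C\sqrt h .
\]
\end{lemma}

\begin{proof}
Since $q=Fq$, we have
$\E\,q(X_{kh},\zeta_k)=\E[h\,c(X_{kh},\zeta_k)+\beta\ul q(X_{(k+1)h})]$. The
expected sum therefore telescopes to
$\E\sum_k\beta^kh\,c(X_{kh},\zeta_k)-\ul q(x)$. The $k$th term of this last
series differs from the expected discounted cost on $[kh,(k+1)h)$ by at most
$C\beta^kh^{3/2}$, and $\sum_k\beta^k\le C/h$.
\end{proof}

\begin{lemma}\label{lem:sample}
With $\eta=\sqrt h+r$, we have $\ul q(x)\le\cJ^*_\alpha(x)+C\eta^\theta$ for all
$x$.
\end{lemma}

\begin{proof}
Let $U$ be admissible, with state $X$. We imitate $U$ with a delay of one step.
Put $m_k=h^{-1}\int_{(k-1)h}^{kh}U_s\,ds$ for $k\ge1$, and fix any $m_0$. Using
independent uniform variables, draw actions that, given $(X,U,W)$, are
independent with laws $m_k$. Round the $k$th action to a nearest point of
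$\Act_h$ and hold it on $[kh,(k+1)h)$. This defines an admissible control
$\bar U$. For $f\in\{b,c\}$ we claim that
\begin{equation}\label{chatter}
S_t^f:=\int_0^t\big(f(X_s,\bar U_s)-f(X_s,U_s)\big)\,ds
\quad\text{satisfies}\quad\|S^f_t\|_2\le C(1+t)\eta .
\end{equation}
Rounding changes $S_t^f$ by at most $Krt$, so consider the unrounded actions.
Given $(X,U,W)$, different intervals contribute independently, so the
conditional variance of $S^f_t$ is at most $(t/h+1)(Kh)^2$. The conditional mean
is the sum over $1\le k<\lfloor t/h\rfloor$ of
\[
\int_{kh}^{(k+1)h}f(X_s,m_k)\,ds-\int_{(k-1)h}^{kh}f(X_s,U_s)\,ds ,
\]
plus end terms of total size at most $4Kh$. Both integrals are within $Ch^{3/2}$
of $hf(X_{kh},m_k)$ in $L^2$. This proves \eqref{chatter}.

Let $Y$ be the state under $\bar U$, with the same $x$ and $W$. Then
$Y-X=G+S^b$, where $G_0=0$ and
\[
dG_t=\big(b(Y_t,\bar U_t)-b(X_t,\bar U_t)\big)dt
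+\big(\sigma(Y_t)-\sigma(X_t)\big)dW_t .
\]
It\^o's formula gives
$\frac d{dt}\E|G_t|^2\le2\kappa(\E|G_t|^2+\E|S_t^b|^2)$. By Gronwall's lemma and
\eqref{chatter}, $\|Y_t-X_t\|_2\le C\eta e^{\kappa t}$. Together with
\eqref{chatter} for $f=c$, this yields
\[
|I_t(x,\bar U)-I_t(x,U)|\le\min\{C\eta e^{\kappa t},Kt\}
\le C(1+t)\,\eta^\theta e^{\alpha t/2}.
\]
By \eqref{abel}, $\cJ_\alpha(x,\bar U)\le\cJ_\alpha(x,U)+C\eta^\theta$. The sum
in Lemma~\ref{lem:verify} is nonnegative, so
$\ul q(x)\le\cJ_\alpha(x,\bar U)+C\sqrt h$. Now take the infimum over $U$.
\end{proof}

\section{Planning II: Discretizing Space and Near Optimality of the Finite MDP}

\subsection{Discounted Cost}\label{sec:disc}

To control the large cells we use $w(x)=\exp\big(\theta(\sqrt{1+|x|^2}-R)\big)$.
Since $|\nabla w|\le\theta w$ and $\nabla^2w\le2\theta w\,\mathrm{Id}$, we have
$\cL_\zeta w\le2K^2\theta w$. Hence, under any control,
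\begin{equation}\label{weight}
\E_x^Uw(X_t)\le e^{2K^2\theta t}w(x)\le e^{\alpha t/2}w(x).
\end{equation}

\begin{lemma}\label{lem:agg}
If $\Delta\le h$, then
$|Q^*(x,\zeta)-q(x,\zeta)|\le C\Delta^\theta/h+Hw(x)$ for all $x$ and $\zeta$.
\end{lemma}

\begin{proof}
Two solutions started from $x$ and $y$, with the same noise and the same
constant action, are within $e^{\kappa h}|x-y|$ in $L^2$ at time $h$, by It\^o's
formula and Gronwall's lemma. Let $[g]$ be the $\theta$-H\"older constant of $g$
in $x$, uniformly in $\zeta$. Then
\[
[Fg]\le Ch+\beta e^{\theta\kappa h}[g]\le Ch+e^{-\alpha h/2}[g].
\]
Iterating from $g=0$ gives $[q]\le C$.

Put $\Pi g(x,\zeta)=\int g(y,\zeta)\,\pi_{i,\zeta}(dy)$ for $x\in B_i$. The
Bellman equation of the finite model reads $Q^*=\Pi FQ^*$. Thus $0\le Q^*\le H$
and
\[
Q^*-q=\Pi(FQ^*-Fq)+(\Pi q-q).
\]
Let $m\ge0$ be the least constant with $|Q^*-q|\le m+Hw$. If $|x|\ge R$, then
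$|Q^*-q|(x,\zeta)\le H\le Hw(x)$. If $|x|<R$, the cell of $x$ has diameter at
most $\Delta\le h$, so $w\le e^{\theta h}w(x)$ on that cell. By \eqref{weight},
\[
|Q^*-q|(x,\zeta)\le\beta m+\beta e^{(2K^2+1)\theta h}Hw(x)+C\Delta^\theta
\le\beta m+C\Delta^\theta+Hw(x).
\]
Therefore $m\le\beta m+C\Delta^\theta$, which gives $m\le C\Delta^\theta/h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
If $\Delta>h$, then $\err(x)\ge1$, and the claim follows from
$0\le\cJ_\alpha\le K/\alpha$. Let $\Delta\le h$. Since $\gamma(y)$ minimizes
$Q^*(y,\cdot)$, Lemma~\ref{lem:agg} gives
$q(y,\gamma(y))-\ul q(y)\le C(\Delta^\theta/h+w(y))$ for all $y$. By
Lemmas~\ref{lem:verify} and~\ref{lem:sample} and by \eqref{weight},
\[
\cJ_\alpha(x,\gamma)-\cJ_\alpha^*(x)\le C\eta^\theta
+C\sum_{k\ge0}\beta^k\Big(\frac{\Delta^\theta}h+e^{\alpha kh/2}w(x)\Big)
\le C\err(x).\qedhere
\]
\end{proof}

\subsection{Ergodic Cost}\label{sec:erg}

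In this subsection (A1)--(A4) hold, and no constant depends on $\alpha$, on $h$,
or on the policy. The first lemma is the only place where nondegeneracy enters
an estimate. Let $\nu_T^z$ be the law of $Z_T$, where $dZ_t=\sigma(Z_t)\,dW_t$
and $Z_0=z$.

\begin{lemma}\label{lem:girsanov}
For each $\ell\ge1$ and $\epsilon>0$ there is $C_{\ell,\epsilon}$ such that
\[
\nu_T^z(A)\le\epsilon+C_{\ell,\epsilon}\,\PP_x^U(X_T\in A)^{1/2}
\]
for all $|x|,|z|\le\ell$, all $T\in[1/\ell,2]$, all admissible $U$ and all Borel
sets $A$.
\end{lemma}

\begin{proof}
We change the measure so that $X$ is steered into a copy of $Z$ at time $T$. Let
$\chi$ be a compactly supported Lipschitz function on $\Rd$, equal to $1$ on the
ball of radius $N$. For $t<T$ and $y\in\Rd$ put
\[
G_t(y)=\frac{\sigma(X_t)-\sigma(X_t-(T-t)y)}{T-t},\qquad
\xi_t(y)=\chi(X_t)\chi(y)\,\sigma(X_t)^{-1}\big(b(X_t,U_t)+y\big).
\]
The map $G_t$ is $K$-Lipschitz and vanishes at $0$. By (A2), $\xi_t$ is bounded,
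Lipschitz and compactly supported, with bounds that depend only on $N$ and the
model. Hence
\[
dD_t=G_t(D_t)\big(dW_t+\xi_t(D_t)\,dt\big),\qquad D_0=(x-z)/T,
\]
has uniformly Lipschitz coefficients and a solution on $[0,T]$. By Girsanov's
theorem, $\widetilde W=W+\int_0^\cdot\xi_t(D_t)\,dt$ is a Brownian motion under
a probability $\widetilde\PP$ with
$\|d\widetilde\PP/d\PP\|_2\le\exp(\sup|\xi|^2)\le C_N$.

Let $dZ_t=\sigma(Z_t)\,d\widetilde W_t$ with $Z_0=z$. Since
$dD_t=G_t(D_t)\,d\widetilde W_t$ and $|G_t(y)|\le K|y|$, Gronwall's lemma and
Doob's inequality give
\[
\widetilde\E\sup_{t\le T}\big(|Z_t|+2|D_t|\big)^2\le C_\ell ,
\]
where $C_\ell$ does not depend on $N$. Let $\tau$ be the first $t\le T$ with
$\max\{|X_t|,|D_t|\}\ge N$, and let $\tau=\infty$ if there is none. Up to time
$\tau\wedge T$ we have $dX_t=\sigma(X_t)\,d\widetilde W_t-D_t\,dt$, and so
\[
d\big(X_t-(T-t)D_t\big)=\sigma\big(X_t-(T-t)D_t\big)\,d\widetilde W_t .
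\]
By pathwise uniqueness, $X_t=Z_t+(T-t)D_t$ for $t\le\tau\wedge T$. If
$\tau=\infty$, this gives $X_T=Z_T$. If $\tau\le T$, it gives
$|Z_\tau|+2|D_\tau|\ge N$. By the Chebyshev and Cauchy--Schwarz inequalities,
\[
\nu_T^z(A)\le\widetilde\PP(\tau\le T)+\widetilde\PP(X_T\in A)
\le C_\ell N^{-2}+C_N\,\PP(X_T\in A)^{1/2}.
\]
Choose $N$ with $C_\ell N^{-2}\le\epsilon$.
\end{proof}

Every $v\in\cS$ starts afresh from the current state at the multiples of a time
$T\in[1,2]$. Indeed, take $T=1$ for a stationary Markov policy and
$T=h\lceil1/h\rceil$ for a sampled one. Let $P$ be the transition kernel of the
Markov chain $(X_{nT})_{n\ge0}$ under $v$.

\begin{lemma}\label{lem:harris}
There are $C$ and $\lambda<1$ such that, for every $v\in\cS$, the kernel $P$ has
a unique invariant probability $\mu$, and
\[
|P^nf(x)-\mu(f)|\le C\lambda^n\cV(x)
\qquad\text{for all $x$, all $n\ge0$ and all Borel $f$ with $|f|\le1$.}
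\]
\end{lemma}

\begin{proof}
Apply It\^o's formula to $e^{C_1t}\cV(X_t)$, localize, and use Fatou's lemma.
Under any control this gives
\begin{equation}\label{lyap}
\E_x^U\cV(X_t)\le e^{-C_1t}\cV(x)+\bar C,\qquad\bar C=C_0/C_1 .
\end{equation}
Thus $P\cV\le a\cV+\bar C$ with $a=e^{-C_1}$. Write $s=\cV(x)+\cV(y)$ and
$s_0=4\bar C/(1-a)$.

Use Lemma~\ref{lem:girsanov} with $z=0$, $\epsilon=1/4$, and a ball containing
$\{\cV\le s_0\}$. Any Borel set or its complement has $\nu_T^0$-measure at least
$1/2$. That set then has $P(x,\cdot)$-measure at least
$\delta:=(4C_{\ell,\epsilon})^{-2}$ for every $x$ in the ball. Hence
$\sup_A|P(x,A)-P(y,A)|\le1-\delta$ whenever $s\le s_0$.

Put $L=4\bar C/\delta$. Suppose that $f$ is bounded and
$|f(x)-f(y)|\le L+s$ for all $x,y$. For a maximal coupling $(X',Y')$ of
$P(x,\cdot)$ and $P(y,\cdot)$,
\[
|Pf(x)-Pf(y)|\le L\,\PP(X'\ne Y')+as+2\bar C\le
\begin{cases}
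(1-\delta/2)L+as,&s\le s_0,\\[2pt]
L+\frac{1+a}2s,&s>s_0.
\end{cases}
\]
Both bounds are at most $\lambda(L+s)$, where
\[
\lambda=\max\Big\{1-\frac\delta2,\ a,\ \frac{L+(1+a)s_0/2}{L+s_0}\Big\}<1 .
\]
By induction, $|P^nf(x)-P^nf(y)|\le\lambda^n(L+s)$ whenever $|f|\le1$.
Integrating in $y$ against $P(x,\cdot)$ gives
$|P^nf(x)-P^{n+1}f(x)|\le C\lambda^n\cV(x)$. So $P^n(x,\cdot)$ converges in
total variation at the stated rate, to a limit $\mu$ that does not depend on
$x$. Such a limit is the unique invariant probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
For $v\in\cS$ put $f=I_T(\cdot,v)\le2K$ and $\rho(v)=\mu(f)/T$. Since
$I_{nT}(x,v)=\sum_{k<n}P^kf(x)$, Lemma~\ref{lem:harris} gives
$|I_t(x,v)-\rho(v)t|\le C\cV(x)$ for all $t\ge0$. Hence $\cE_y(v)=\rho(v)$ for
all $y$, and by \eqref{abel},
\begin{equation}\label{laurent}
|\alpha\cJ_\alpha(x,v)-\rho(v)|\le C\alpha\cV(x).
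\end{equation}
Part (i), applied to finer and finer models with finite action sets, shows that
$\inf_{v\in\cS}\cJ_\alpha(x,v)=\cJ_\alpha^*(x)$. Put
$\rho^*=\inf_{v\in\cS}\rho(v)\ge\cE^*$. Taking infima in \eqref{laurent} gives
\begin{equation}\label{value}
|\alpha\cJ^*_\alpha(x)-\rho^*|\le C\alpha\cV(x).
\end{equation}
For any $y$ and any admissible $U$, \eqref{value} and \eqref{abel} imply
\[
\rho^*=\lim_{\alpha\to0}\alpha\cJ_\alpha^*(y)
\le\limsup_{\alpha\to0}\alpha^2\int_0^\infty e^{-\alpha t}I_t(y,U)\,dt
\le\cE_y(U).
\]
So $\rho^*=\cE^*$. Combining \eqref{laurent} and \eqref{value} proves (ii) with
$C_*=2C$.
\end{proof}

\section{Learning: Convergence of Quantized Q-Learning to a Near Optimal Policy}

\subsection{Convergence of the Iterates}

\begin{lemma}\label{lem:q}
Under (E), $Q_k\to Q^*$ almost surely, where $\pi_{i,\zeta}$ is $\pi$
conditioned on $B_i\times\{\zeta\}$.
\end{lemma}

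\begin{proof}
By induction, $\|Q_k\|_\infty\le\max\{\|Q_0\|_\infty,H\}$. So
$\Lambda=\limsup_k\|Q_k-Q^*\|_\infty$ is finite. Fix $(i,\zeta)$, and let
$k_1<k_2<\cdots$ be the visits to $B_i\times\{\zeta\}$. They have positive
frequency by (E). After $n$ visits the entry $(i,\zeta)$ equals
\[
\frac1{n+1}\Big(Q_0(i,\zeta)+\sum_{k\in\{k_1,\dots,k_n\}}
\big[h\,c(X_{kh},\zeta)+\beta\,\ul{Q_k}(X_{(k+1)h})\big]\Big).
\]
Replacing $\ul{Q_k}$ by $\ul{Q^*}$ changes this average by at most
$\beta\Lambda+o(1)$. After the replacement, each bracket is
$FQ^*(X_{kh},\zeta)$ plus a bounded martingale difference. By (E) and the strong
law for martingales, the new average tends almost surely to
$\Pi FQ^*(i,\zeta)=Q^*(i,\zeta)$. There are finitely many entries, so
$\Lambda\le\beta\Lambda$, and $\Lambda=0$.
\end{proof}

Lemma~\ref{lem:q} and parts (i) and (ii) give Theorem~\ref{main}(iii).

\subsection{Ergodicity of the Exploration Process}

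\begin{proof}[Proof of Theorem~\ref{main}(iv)]
Let $P_0$ be the kernel of $(X_{kh})_{k\ge0}$ under the exploration policy, so
that $P=P_0^{\,j}$ with $j=\lceil1/h\rceil$. Take $\mu$ from
Lemma~\ref{lem:harris}. The measure $\mu P_0$ is invariant for $P$, so
$\mu P_0=\mu$. Put $\pi(dx,\zeta)=\mu(dx)\,p(\zeta|x)$.

Let $|g|\le1$ and $\int g\,d\pi=0$. Put $g_k=g(X_{kh},\zeta_k)$ and
$f(x)=\sum_\zeta p(\zeta|x)g(x,\zeta)$, so that $\mu(f)=0$. By the Markov
property, Lemma~\ref{lem:harris} and \eqref{lyap},
\[
|\E_x\,g_kg_{k+1+n}|\le\E_x|P_0^nf(X_{(k+1)h})|
\le C\lambda^{\lfloor n/j\rfloor}\cV(x).
\]
Thus $\frac1n\sum_{k<n}g_k$ has second moment $O(1/n)$. It tends to $0$ almost
surely along the squares by the Borel--Cantelli lemma, and then along all $n$
because $g$ is bounded.

It remains to show that $\mu(B_i)>0$. Let $z$ be an interior point of $B_i$. By
continuity of paths, $\nu_t^z(B_i)>0$ for some $t\in(0,h]$.
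Lemma~\ref{lem:girsanov}, with $\epsilon<\nu_t^z(B_i)$, shows that $X_t\in B_i$
has positive probability from every initial state and under every constant
action. Conditioning at time $h-t$ gives $\cT_h(B_i|x,\zeta)>0$ for all $x$ and
$\zeta$. Hence $\mu(B_i)=\mu P_0(B_i)>0$.
\end{proof}

\section{Conclusion}

Near optimality of quantized Q-learning for diffusions follows from two direct
comparisons. Any admissible control can be imitated by one that holds its
actions, and all policies in $\cS$ overlap with one driftless diffusion. The
first comparison settles the discounted problem, and the second reduces the
ergodic problem to it. We have not tried to optimize the bounds. In particular,
the exponent $\theta$ deteriorates as $\alpha\to0$.

\appendix
\section{Appendix: Two Examples}

These examples justify Remark~\ref{rem}(a) and (b). They are not used in the
proof of Theorem~\ref{main}. In both, $d=1$ and $\sigma=1$.

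\begin{example}[The partition must depend on $h$]\label{ex:order}
Take $\Act_h=\Act=[0,1]$, $b=\zeta-2\tanh x$ and $c=1-\tanh x+\delta\zeta$. Then
(A1)--(A4) hold with $\cV=\cosh$, since
$\cL_\zeta\cV\le(\frac32-2\tanh^2x)\cV$. Fix $\alpha$ and $x_0$. The constant
action $1$ produces a strictly larger state than the constant action $0$ at all
positive times. So we can fix $\delta>0$ with
$\cJ_\alpha(x_0,0)>\cJ_\alpha^*(x_0)$.

Fix any partition of $[-R,R]$ into finitely many intervals of positive length,
and add the complement as the last cell. For every action, let the weight
$\pi_i$ be the standard Gaussian law conditioned on $B_i$. We let $h\to0$;
constants may depend on the partition.

Put $p_{ij}=\PP(X_0+W_h\in B_j)$ with $X_0\sim\pi_i$. For $j\ne i$ we have
$p_{ij}=O(\sqrt h)$, and $p_{ij}$ is of exact order $\sqrt h$ for adjacent
cells. Moreover $|X_h-X_0-W_h|\le3h$, and the density of $X_0+W_h$ is bounded
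uniformly in $h$. Hence $P_h(j|i,\zeta)=p_{ij}+O(h)$ uniformly in $\zeta$.

Let $u_i=\max_j\ul{Q^*}(j)-\ul{Q^*}(i)\ge0$. Since $Q^*$ is bounded uniformly in
$h$, the Bellman equation gives
\[
\sum_{j\ne i}p_{ij}u_j=u_i\sum_{j\ne i}p_{ij}+O(h).
\]
So $u_j\le C(u_i+\sqrt h)$ for adjacent cells. Some $u_i$ vanishes, and hence
all of them are $O(\sqrt h)$. Therefore
\[
Q^*(i,\zeta)-Q^*(i,0)
=\delta h\zeta-\beta\sum_j\big(P_h(j|i,\zeta)-P_h(j|i,0)\big)u_j
=\delta h\zeta+O(h^{3/2}).
\]
Every optimal action of the finite model is thus $O(\sqrt h)$. It follows that
$\cJ_\alpha(x_0,\gamma)\to\cJ_\alpha(x_0,0)>\cJ^*_\alpha(x_0)$, however fine the
fixed partition is.
\end{example}

\begin{example}[Stability cannot be dropped]\label{ex:stable}
Take a single action, $b=\tanh x$ and $c=1+\tanh x$. Then (A1)--(A3) hold. Since
$\cL\tanh=0$, the process $\tanh X_t$ is a bounded martingale. The only policy
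is optimal for every discount rate, yet $\cE_x=1+\tanh x$ while $\cE^*=0$.
\end{example}

\end{document}
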